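# The Value of Side Information in Infinitely Many-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for infinitely many-armed bandits come from two separate theories. One relies on the distribution $D$ of the mean reward of a random arm. The other relies on side information, which says that nearby arms have similar means. We determine what the two are worth together.

We model side information as a hierarchy of equally probable cells, with a modulus $\omega$ that bounds the variation of the mean within the cells of each depth. For Bernoulli arms with means in $[1/4,3/4]$, we give an explicit formula for the minimax regret over all instances with modulus $\omega$ and *exactly* the distribution $D$. It is tight up to an additive $\sqrt T$ and a polylogarithmic factor whenever $D$ or $\omega$ satisfies a doubling condition. For the modulus of a $d$-dimensional Lipschitz problem this covers every feasible $D$, and the factor is only polynomial in $d$.

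The upper bound comes from a single algorithm, which controls quantile-regret on every instance with rewards in $[0,1]$ and is told neither $D$ nor $\omega$. It takes the horizon, a precision parameter, and either a regret allowance or the value of the target quantile. For Lipschitz functions in dimension $d$ whose $\epsilon$-optimal arms have volume $\Theta(\epsilon^\nu)$, with $1<\nu<d$, the optimal regret turns out to be $\tilde\Theta(T^{\gamma/(1+\gamma)})$, where $\gamma=\nu(d+1-\nu)/d$. This is polynomially smaller than the rates of both earlier theories.

## 1 INTRODUCTION

A learner with more arms than pulls has two ways of reaching a good arm. It can draw arms at random, which works if good arms are common. It can also move towards regions that look promising, which works if nearby arms behave alike. Each method has its own literature and its own optimal rates.

Roy Chaudhuri and Kalyanakrishnan (2018) make a case for the first method. They introduce *quantile-regret*, which can be made sub-linear without any assumption on the arms. In their experiments, an algorithm that ignores geometry often beats the ZOOMING algorithm of Kleinberg et al. (2008). They also exhibit two instances with the same distribution of means, differing only in the arrangement of the arms, on which the regret of ZOOMING differs by a factor of at least three.

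These observations raise two questions. Once the distribution of means is fixed, how much is a smooth arrangement worth? And can a learner collect this value without having to trust the arrangement? We answer both. The optimal regret can be polynomially smaller than the better of the two known rates, because geometry is the cheaper tool at coarse scales and random sampling is cheaper at fine ones.

**Problem Definition.** An instance consists of a set of arms $\mathcal A$, a sampling distribution $P$ on $\mathcal A$, and, for each arm $a$, a reward distribution on $[0,1]$ with (measurable) mean $\mu_a$. We write $D$ for the law of $\mu_a$ when $a\sim P$. For $\rho\in(0,1]$, let $\mu_\rho=\max\{y:P\{\mu_a\ge y\}\ge\rho\}$. Let $\mu_0=\mu^*$ be the top of the support of $D$. If $a_t$ is the arm pulled at time $t$, the $\rho$-regret is

$$\mathbb R_T(\rho)=T\mu_\rho-\sum_{t=1}^T\mathbb E[\mu_{a_t}].$$

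Conventional regret is $\mathbb R_T^*=\mathbb R_T(0)$. The horizon $T\ge2$ is known. We describe $D$ by the *profile*

$$F_\rho(\Delta)=P\{\mu_a\ge\mu_\rho-\Delta\}.$$

Side information is a binary tree of *cells*. The root is $\mathcal A$, and each cell is split into two cells of equal probability, so a cell of depth $j$ has mass $2^{-j}$. The learner can sample from $P$ conditioned on any cell. A *modulus* of the instance is a sequence $1\ge\omega_0\ge\omega_1\ge\dots\ge0$ such that two arms in the same depth-$j$ cell have means at most $\omega_j$ apart. We put

$$v(\Delta)=\max\{2^{-j}:\omega_j\le\Delta\},$$

with $v(\Delta)=0$ if there is no such $j$.

The modulus $\omega_j=2^{-j/d}$ describes a Lipschitz problem of dimension $d$. A modulus that does not tend to zero describes inaccurate side information. Every instance has the modulus $\omega\equiv1$, and a learner with no side information can build a tree on a dummy coordinate. So the model places no restriction on the instance.

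For $\epsilon\in(0,1]$ and $\eta\in[0,1]$, define

$$H^\eta_\rho(\epsilon)=\sup_{\epsilon\le\Delta\le1}\frac{F_\rho((1+\eta)\Delta)}{\Delta\,\max\{F_\rho(\epsilon),\,v(\Delta)\}},\qquad \Phi^\eta_T(\rho)=\inf_{0<\epsilon\le1}\big\{T\epsilon+H^\eta_\rho(\epsilon)\big\}.\tag{1}$$

We omit $\eta$ or $\rho$ when it is zero. The formula has a simple reading. To find an $\epsilon$-optimal arm, the learner must screen the $\Delta$-optimal arms, at a regret of $1/\Delta$ per candidate. One candidate suffices for each cell of mass $v(\Delta)$. So does one random candidate for each $F(\epsilon)$ of mass. The cheaper option can be chosen separately at every scale $\Delta$.

**Contributions.** Throughout, $\lambda=\lceil\log_2T\rceil$.

1. In Section 3.1 we present an algorithm, SIFT, whose inputs are $T$, a precision $\eta\in(0,1]$ and an allowance $B\in[1,T]$. It achieves $\mathbb R_T(\rho)=O(\lambda^6\eta^{-4}B+T\epsilon/\eta)$ for every $\rho$, $\epsilon$ and modulus with $H^\eta_\rho(\epsilon)\le B$. In Section 3.2 we show that, given $\mu_\rho$ in place of $B$, it achieves $O(\lambda^6\eta^{-4}\Phi_T^\eta(\rho))$.

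2. In Section 3.3 we prove our main theorem. For every compatible pair $(D,\omega)$ with $D$ supported in $[1/4,3/4]$, the minimax regret for Bernoulli arms lies between $c\,\Phi_T-\sqrt T$ and $C\lambda^6\eta^{-4}\Phi^\eta_T$, with absolute constants $c$ and $C$. The two bounds match under a doubling condition on either $F$ or $v$.

3. In Section 3.4 we prove the corresponding result for Lipschitz functions on a cube. There the profile is fixed up to a constant factor, and the constants depend on the dimension.

4. In Section 4 we derive explicit optimal rates for polynomial profiles, with accurate and with inaccurate side information.

## 2 RELATED WORK

We group earlier results by the information that they use.

**1. The distribution of means.** Following Berry et al. (1997), Wang et al. (2008) show that the optimal regret is $\tilde\Theta(T^{\nu/(1+\nu)})$ when $F(\epsilon)=\Theta(\epsilon^\nu)$ with $\nu>1$. Aziz et al. (2018) treat general $D$ in pure exploration. When an unknown fraction $\rho$ of the arms is optimal, Zhu and Nowak (2020) improve the bound of Roy Chaudhuri and Kalyanakrishnan (2018) to $\tilde O(B+T/(\rho B))$ for any $B\ge\sqrt T$, and prove that this trade-off is unavoidable. Ji et al. (2026) refine the minimax rates for that setting. None of these results uses geometry.

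**2. Smoothness.** For Lipschitz means, the regret is $\tilde O(T^{(z+1)/(z+2)})$, where $z$ is the zooming dimension (Auer et al., 2007, Kleinberg et al., 2008, Bubeck et al., 2011). Potfer and Perchet (2026) refine this to an integral over the level sets. When $F(\epsilon)=\Theta(\epsilon^\nu)$, all these bounds give the rate with $z=d-\nu$. Unknown smoothness has a polynomial price (Locatelli and Carpentier, 2018), which Hadiji (2019) determines. Together with the lower bound of Zhu and Nowak, this explains why our algorithm needs an input such as $B$ or $\mu_\rho$.

**3. Sampling combined with smoothness.** The closest work in spirit is that of Han et al. (2023), who observe that a large near-optimal region hinders zooming but helps random search. Their bandit algorithm uses sample maxima under a special bounded noise model, and its rate is governed by $z$ alone. Malherbe and Vayatis (2017) sample uniformly among the potential maximisers of a noiseless Lipschitz function. Krishnamurthy et al. (2020) combine zooming with a benchmark that is smoothed over metric balls. We know of no earlier characterisation of the regret in terms of $D$ and $\omega$ jointly.

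**4. Techniques that we borrow.** Ranking a fixed number of cells per depth, at several precisions, is an idea of Bartlett et al. (2019) for simple regret. Our weak modulus relaxes the one-sided condition of Grill et al. (2015). Our test of a single arm is a form of successive elimination (Even-Dar et al., 2006). Locatelli and Carpentier (2018) and Zhu and Nowak (2020) use a known optimal value to remove tuning. The swap argument in Section 3.3 is modelled on the permutation lower bounds of Simchowitz et al. (2017).

## 3 MINIMISING QUANTILE-REGRET WITH SIDE INFORMATION

Besides the inequalities of Hoeffding, Azuma and Pinsker, we use two standard facts. First, a sum $X$ of independent indicators satisfies

$$\Pr\{X\ge w\}\le2^{-w}\quad\text{whenever } w\ge6\,\mathbb EX.\tag{2}$$

Second, let $\mu$ and $\mu'$ be Bernoulli instances with means in $[1/4,3/4]$, let $\tau\le T$ be a stopping time, and let $E$ be an event determined by the history up to $\tau$. Then

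$$\mathrm{kl}\big(\Pr\nolimits_\mu(E),\Pr\nolimits_{\mu'}(E)\big)\le6\,\mathbb E_\mu\sum_{t\le\tau}(\mu_{a_t}-\mu'_{a_t})^2,\tag{3}$$

where kl is the Bernoulli relative entropy. This follows from the chain rule and data processing (see Garivier et al., 2019), together with $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

We also note that, for any modulus of the instance,

$$2\sqrt T\le\Phi^\eta_T(\rho)\le T+1.\tag{4}$$

The upper bound follows by taking $\epsilon=1$. For the lower bound, every depth has a cell whose supremum mean is at least $\mu_\rho$. Hence $v(\epsilon)\le F_\rho(\epsilon)$, and so $H_\rho^\eta(\epsilon)\ge1/\epsilon$.

### 3.1 With a regret allowance specified

The learner does not know which depth of the tree goes with which accuracy, nor where the tree stops being useful. SIFT therefore keeps a shortlist of cells for *every* pair of accuracy and depth. Each shortlist is sized so that it costs about $B$ in regret, and it passes its cells on both to the next depth and to the next accuracy.

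Set $\sigma=\eta/5$ and $\Delta_h=(1+\sigma)^{-h}$. Let $n$ be the number of integers $h\ge0$ with $\Delta_h\ge1/(2B)$, and set

$$r=2\lambda,\qquad J=1+n(\lambda+1),\qquad w_h=\lceil12rB\Delta_h\rceil.$$

Every cell has $r$ *representatives*, drawn from $P$ conditioned on the cell. All representatives are independent. They are drawn when first needed and then stay fixed. The algorithm halts once it has made $T$ pulls.

---

**Algorithm 1** SIFT

**Require:** $T$, $B\in[1,T]$, $\eta\in(0,1]$.

1. Set $\theta=0$, let $\hat a$ be any arm, and set $S_{-1,j}=\emptyset$ for all $j$.
2. For each *stage* $h=0,\dots,n-1$, and within it for $j=0,\dots,J$:
   - If $j=0$, the only candidate is the root. Otherwise the candidates are the cells in $S_{h-1,j}$ and the children of the cells in $S_{h,j-1}$.
   - Call SCORE$(a,h)$ on each representative $a$ of each candidate. The score of a cell is the largest score of its representatives.
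   - Let $S_{h,j}$ be the $w_h$ candidates with the highest scores, or all candidates if there are fewer. Break ties arbitrarily.
3. Pull $\hat a$ for the rest of the horizon.

**SCORE**$(a,h)$. For each *round* $i=0,1,\dots$:

- Pull $a$ another $\lambda4^i$ times, and let $\hat\mu$ be the average of these rewards.
- If $\hat\mu-2^{-i}>\theta$, set $\theta=\hat\mu-2^{-i}$ and $\hat a=a$.
- If $\hat\mu+2^{-i}<\theta-\Delta_h$, return $-\infty$.
- If $2^{-i}\le\sigma\Delta_h$, return $\hat\mu$.

---

The analysis needs much less than a modulus. Call a non-increasing sequence $\omega$ in $[0,1]$ a *weak modulus at level $m$* if there is a set $G\subseteq\{a:\mu_a\ge m\}$ such that

- $P(G)\ge\frac12P\{\mu_a\ge m\}$, and
- every depth-$j$ cell that meets $G$ has at least half its mass on arms of mean at least $m-\omega_j$.

A modulus is a weak modulus at every level. We define $v$ and $H_\rho^\eta$ from a weak modulus by the same formulas.

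**Theorem 3.1.** *There is an absolute constant $C_0\ge1$ such that the following holds on every instance. Let $\rho\in[0,1]$ and $\epsilon\in(0,1]$. Suppose that $H^\eta_\rho(\epsilon)\le B$ for some weak modulus at level $\mu_\rho-\epsilon$. Then, with probability at least $1-5/T$, SIFT satisfies*

$$\sum_{t=1}^T(\mu_\rho-\mu_{a_t})_+\le C_0\big(\lambda^6\eta^{-4}B+T\epsilon/\eta\big).$$

*In particular, $\mathbb R_T(\rho)$ is at most the right-hand side plus $5$.*

*Proof.* In this proof $F$ stands for $F_\rho$. Note that $F(\epsilon)>0$. Put

$$m=\mu_\rho-\epsilon,\qquad M_h=\max\{F(\epsilon),v(\Delta_h)\},$$

$$j^*=\lceil\log_2(1/F(\epsilon))\rceil,\qquad j_h=\min\{j^*,\log_2(1/v(\Delta_h))\}.$$

Then $M_0=1$ and $j_0=0$. The sequence $M_h$ is non-increasing, the sequence $j_h$ is non-decreasing, and $2^{j_h}\le2/M_h$. We will show that stage $h$ follows a good arm from depth $j_h$ to depth $j_{h+1}$.

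*Step 1: the algorithm visits these depths.* Call $h$ *early* if $\sigma\Delta_h\ge\epsilon$. For an early $h$ we have $\Delta_{h+1}\ge\epsilon$ and

$$(1+2\sigma)\Delta_h+\epsilon\le(1+3\sigma)(1+\sigma)\Delta_{h+1}\le(1+\eta)\Delta_{h+1}.$$

The definition of a weak modulus gives $v(\Delta_h)\le2F(\Delta_h+\epsilon)$. Applying $H^\eta_\rho(\epsilon)\le B$ at the scale $\Delta_{h+1}$, we obtain

$$M_h/2\le F\big((1+2\sigma)\Delta_h+\epsilon\big)\le B\Delta_{h+1}M_{h+1}.\tag{5}$$

As $M_{h+1}\le M_h$, this gives $\Delta_{h+1}\ge1/(2B)$, so $h<n$. It also gives $M_{h+1}\ge M_h/(2T)$. By induction, $j_{h+1}\le1+(h+1)(\lambda+1)\le J$.

*Step 2: a good event.* Regard the representatives of all cells as drawn in advance. Each pair $(h,j)$ uses at least one pull, so only the first $T$ pairs can be reached. Call one of these pairs *relevant* if $h$ is early and $j_h\le j\le j_{h+1}$. Consider four events.

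(a) Every completed round has $|\hat\mu-\mu_a|\le2^{-i}$. By Hoeffding's inequality, this fails with probability at most $2Te^{-2\lambda}\le2/T$.

(b) Some representative at depth $j^*$ lies in $G$. The expected number of such representatives is $r2^{j^*}P(G)\ge\lambda$. By independence, this fails with probability at most $e^{-\lambda}\le1/T$. Take the first such representative in a fixed order, and let $Q_j$ be the depth-$j$ cell containing it.

(c) For every relevant pair $(h,j)$, the cell $Q_j$ has a representative of mean at least $m-\Delta_h$. For $j=j^*$ this follows from (b). For $j<j^*$ we have $2^{-j_h}=v(\Delta_h)$, so $\omega_j\le\Delta_h$. The representatives at depth $j$ are independent of those at depth $j^*$, so this pair fails with probability at most $2^{-r}\le T^{-2}$.

(d) For every relevant pair $(h,j)$, fewer than $w_h$ representatives at depth $j$ have mean at least $m-(1+2\sigma)\Delta_h$. By (5), their expected number is at most

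$$r2^{j_{h+1}}B\Delta_{h+1}M_{h+1}\le2rB\Delta_h\le w_h/6.$$

Since $w_h\ge6r$, (2) shows that each pair fails with probability at most $T^{-2}$.

All four events hold with probability at least $1-5/T$. We assume from now on that they do.

*Step 3: the threshold keeps up.* We claim that at the end of an early stage $h$, either $\theta>m$, or

$$Q_j\in S_{h,j}\ \text{ for all } j_h\le j\le j_{h+1},\qquad\text{and}\qquad\theta\ge m-(1+2\sigma)\Delta_h.$$

We use induction on $h$. Suppose that $\theta\le m$ at the end of stage $h$, and hence at all earlier times. The cell $Q_{j_h}$ is a candidate at $(h,j_h)$, because it is either the root or a member of $S_{h-1,j_h}$.

Now suppose that $Q_j$ is a candidate at a relevant pair $(h,j)$. In every round, the representative given by (c) has $\hat\mu+2^{-i}\ge m-\Delta_h\ge\theta-\Delta_h$. It is therefore never rejected. Its score is at least $m-(1+\sigma)\Delta_h$, and afterwards $\theta\ge m-(1+2\sigma)\Delta_h$.

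By (a), every candidate that scores at least as high as $Q_j$ has a representative of mean at least $m-(1+2\sigma)\Delta_h$. By (d), there are fewer than $w_h$ such candidates. Hence $Q_j\in S_{h,j}$, and if $j<j_{h+1}$ then $Q_{j+1}$ is a candidate at $(h,j+1)$. This proves the claim.

Let $h_0\le n$ be the first index that is not early, so that $\Delta_{h_0}<\epsilon/\sigma$. Since $(1+2\sigma)\Delta_h\le2\Delta_{h+1}$, the claim gives $\theta\ge m-2\Delta_{\min\{h,h_0\}}$ throughout stage $h$. (When the minimum is $0$, this is trivial.) With $\epsilon'=3\epsilon/\sigma$, we conclude that

$$\theta\ge\mu_\rho-\epsilon'-2\Delta_h\ \text{ during stage } h,\qquad\theta\ge\mu_\rho-\epsilon'\ \text{ after the last stage.}\tag{6}$$

*Step 4: the regret.* By (a), $\mu_{\hat a}\ge\theta$ at all times. So each pull after the last stage costs at most $\epsilon'$.

An arm that reaches round $i\ge1$ in stage $h$ was not rejected in round $i-1$, so $\mu_a\ge\theta-\Delta_h-4\cdot2^{-i}$. By (6),

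$$\mu_\rho-\mu_a\le\epsilon'+3\Delta_h+4\cdot2^{-i},$$

which also holds for $i=0$. Every round has $2^i<2/(\sigma\Delta_h)$. Apart from $\epsilon'$ per pull, a call of SCORE therefore costs at most

$$\sum_i\lambda4^i\,(3\Delta_h+4\cdot2^{-i})\le\frac{32\lambda}{\sigma^2\Delta_h}.$$

A pair $(h,j)$ has $O(w_h)$ candidates and makes $O(\lambda^2B\Delta_h)$ calls, so it costs $O(\lambda^3B/\sigma^2)$. Since $n=O(\lambda/\sigma)$, the number of pairs is $n(J+1)=O(\lambda^3/\sigma^2)$. The total is $O(\lambda^6B/\sigma^4)+T\epsilon'$. □

### 3.2 With the value of the quantile specified

A learner who knows $\mu_\rho$ can observe its own regret, and so can find the allowance by doubling.

**Theorem 3.2.** *There is an algorithm that takes only $T$, $\eta\in(0,1]$ and $\mu_\rho$ as inputs and satisfies*

$$\mathbb R_T(\rho)\le C\lambda^6\eta^{-4}\,\Phi^\eta_T(\rho)$$

*on every instance and for every modulus of that instance. Here $C$ is an absolute constant.*

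*Proof.* Let $K=3C_0\lambda^6\eta^{-4}$, and let $X_t$ be the reward at time $t$. Run SIFT with $B=\sqrt T$. Whenever the sum of $\mu_\rho-X_t$ over the current run exceeds $KB$, double $B$ and start a fresh run, with the same $T$ and $\eta$. A doubling requires $KB<T$, so $B$ never exceeds $T$.

Let $B^*$ be the first term of the sequence $\sqrt T,2\sqrt T,4\sqrt T,\dots$ that exceeds $\Phi_T^\eta(\rho)$. By (4), $B^*\le2\Phi^\eta_T(\rho)$. Also, some $\epsilon$ satisfies $T\epsilon+H_\rho^\eta(\epsilon)\le B^*$.

Suppose that the run with allowance $B^*$ is started. By Theorem 3.1 and the maximal form of Azuma's inequality, with probability at least $1-6/T$ its sum never exceeds

$$2C_0\lambda^6\eta^{-4}B^*+\sqrt{\lambda T}\le KB^*.$$

So, with probability at least $1-6/T$, no allowance above $B^*$ is used. In that case $\sum_{t\le T}(\mu_\rho-X_t)\le\sum_{B\le B^*}(KB+1)\le4KB^*$. Taking expectations gives $\mathbb R_T(\rho)\le4KB^*+6$. □

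### 3.3 The minimax regret for a given distribution of means

Let $\mathcal A=[0,1)$, with the uniform distribution and the tree of dyadic intervals. Let $\mathcal C(D,\omega)$ be the class of Bernoulli instances that have modulus $\omega$ and whose means have exactly the law $D$. Its members differ only in how the arms are arranged. For a class $\mathcal C$, write $\mathbb R_T^*(\mathcal C)$ for the infimum over algorithms of the worst-case regret on $\mathcal C$. The algorithm may depend on the class.

**Theorem 3.3.** *[Main theorem] There are absolute constants $c,C>0$ such that the following holds. Let $D$ be supported in $[1/4,3/4]$, and let $\mathcal C(D,\omega)$ be non-empty. Then, for all $T\ge2$ and $\eta\in(0,1]$,*

$$c\,\Phi_T-\sqrt T\ \le\ \mathbb R^*_T(\mathcal C(D,\omega))\ \le\ C\lambda^6\eta^{-4}\,\Phi_T^\eta.$$

*Proof.* The upper bound is Theorem 3.2, since $D$ determines $\mu^*$. For the lower bound, we sort the arms and then shuffle a block of the best ones.

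*Step 1: sorting preserves the modulus.* Call $\mu^*-\mu_a$ the *gap* of arm $a$. Its distribution function is $F$. Let $q(x)=\inf\{\delta:F(\delta)>x\}$, for $x\in[0,1)$, be its quantile function. The *sorted instance* $x\mapsto\mu^*-q(x)$ has law $D$.

Take any member of the class, and fix $j$. Let $u$ be the function that equals, on each depth-$j$ cell, the infimum of the gap over that cell. The gap lies between $u$ and $u+\omega_j$. Hence the quantile function $q_u$ of $u$ satisfies $q_u\le q\le q_u+\omega_j$. Each value of $u$ has a mass that is a multiple of $2^{-j}$, so $q_u$ is constant on depth-$j$ cells. Thus the sorted instance belongs to $\mathcal C(D,\omega)$.

Since $q\ge0$, the minimax regret is non-negative. We may therefore assume that $\Phi_T\ge16\sqrt T$.

*Step 2: choosing a scale.* Put $\epsilon=\Phi_T/(2T)$, which is at most $1$ by (4). By (1), $H(\epsilon)\ge\Phi_T/2$. So there is a $\Delta\in[\epsilon,1]$ such that, with $M=\max\{F(\epsilon),v(\Delta)\}$,

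$$\frac{F(\Delta)}{M}\ge\frac{\Phi_T\Delta}{4}\ge\frac{\Phi_T^2}{8T}\ge32.\tag{7}$$

Choose integers $s$ and $b$ with $F(\Delta)/2<2^{-s}\le F(\Delta)$ and $M\le2^{-b}<2M$. The cell $Q=[0,2^{-s})$ consists of $N=2^{b-s}$ cells of depth $b$, which we call *blocks*. By (7), $N\ge\Phi_T\Delta/16\ge8$.

In the sorted instance, block $i$ has gaps $g_i(y)=q((i-1)2^{-b}+y)$ at offsets $y\in[0,2^{-b})$. Since $2^{-s}\le F(\Delta)$ and $2^{-b}\ge F(\epsilon)$,

$$0\le g_1\le g_i\le\Delta\quad\text{and}\quad g_i\ge\epsilon\qquad\text{for } i\ge2.\tag{8}$$

*Step 3: shuffling stays in the class.* Permute the $N$ blocks by translations. This preserves $D$. It also preserves the modulus:

- A cell of depth $j\le s$, or a cell outside $Q$, keeps its set of values.
- A cell of depth $j\ge b$ receives the values of another cell of the same depth.
- On a cell inside $Q$ of depth $s<j<b$, the mean varies by at most $\Delta$. As $2^{-j}>v(\Delta)$, we have $\Delta<\omega_j$.

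Draw the permutation $\pi$ uniformly, and fix any algorithm. Probabilities below include the draw of $\pi$.

*Step 4: every block must be paid for.* Suppose that, with probability at least $1/2$, block 1 receives fewer than $T/2$ pulls. All other arms have gap at least $\epsilon$, so the average regret is at least $T\epsilon/4=\Phi_T/8$, and we are done. Assume the opposite.

Fix $i\ge2$, and hold a race between the two positions occupied by blocks $1$ and $i$. A pull at offset $y$ in either position adds $g_i(y)$ to the *load* of that position. The first position to reach load $1/\Delta$ wins. Let $\tau$ be the time at which this happens, or $T$ if it never does. Let $p_1$ and $p_i$ be the probabilities that the winning position holds block $1$ and block $i$, respectively.

We have $T\epsilon\Delta\ge T\epsilon^2\ge64$. By (8), the race therefore has a winner whenever block 1 receives at least $T/2$ pulls. Thus $p_1+p_i\ge1/2$.

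Let $\pi'$ be $\pi$ with blocks $1$ and $i$ exchanged. The loads and $\tau$ are the same functions of the history under $\pi$ and $\pi'$. The two instances differ only in the two racing positions, where the squared difference of means is $(g_i-g_1)^2\le\Delta g_i$. The total load at time $\tau$ is at most $2/\Delta+\Delta$. So the right-hand side of (3) is at most $6\Delta(2/\Delta+\Delta)\le18$.

Apply (3) to the event that the winner is the position holding block 1 under $\pi$. Under $\pi'$, this position holds block $i$. Since $\pi'$ is also uniform and kl is jointly convex, averaging over $\pi$ gives

$$p_1\ln(1/p_i)-\ln2\le\mathrm{kl}(p_1,p_i)\le18.$$

Either $p_i\ge1/4$, or $p_1\ge1/4$. In both cases $p_i\ge e^{-75}$.

When block $i$ wins, its load is regret actually incurred on that block. Summing over $i\ge2$, the average regret is at least $e^{-75}(N-1)/\Delta\ge e^{-75}\Phi_T/32$. □

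The two sides of Theorem 3.3 match under mild regularity of *either* the distribution or the modulus.

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that one of the functions $u=F$ and $u=v$ satisfies the doubling condition $u(\min\{1,(1+\eta)\Delta\})\le\kappa\,u(\Delta)$ for all $\Delta\in(0,1]$. Then $\Phi_T^\eta\le2\kappa\,\Phi_T$.*

*In particular, let $\omega_j=2^{-j/d}$ with $d\ge1$. Then every $D$ in Theorem 3.3 satisfies, with absolute constants,*

$$c\,\Phi_T-\sqrt T\le\mathbb R^*_T(\mathcal C(D,\omega))\le C\,d^4\lambda^6\,\Phi_T.$$

*Proof.* Let $\Delta'=\min\{1,(1+\eta)\Delta\}$, so that $F((1+\eta)\Delta)=F(\Delta')$ and $\Delta'\le2\Delta$. Note that $\kappa\ge1$. If $u=F$, the term of $H^\eta(\epsilon)$ at $\Delta$ is at most $\kappa$ times the term of $H(\epsilon)$ at $\Delta$. If $u=v$, it is at most $2\kappa$ times the term of $H(\epsilon)$ at $\Delta'$.

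For $\omega_j=2^{-j/d}$ we have $\Delta^d/2<v(\Delta)\le\Delta^d$, so we can take $\eta=1/d$ and $\kappa=2e$. □

### 3.4 Lipschitz functions on a cube

The shuffled instances above are discontinuous. We now show that the formula also holds for continuous functions, if the profile may vary by a constant factor.

Let $\mathcal A=[0,1]^k$ carry the uniform distribution and the metric $\ell(x,y)=\|x-y\|_\infty^{k/d}$, where $d\ge k$. The case $k=d$ is the usual Lipschitz setting. The case $k=1$ is the one in the experiments of Roy Chaudhuri and Kalyanakrishnan (2018).

Let $f:\mathcal A\to[1/4,3/4]$ be 1-Lipschitz for $\ell$, with maximum $\mu^*$ and profile $F$. Let $\mathcal L(f)$ be the class of Bernoulli instances whose mean function is 1-Lipschitz, has maximum $\mu^*$, and has a profile between $F$ and $2\cdot3^kF$.

**Theorem 3.5.** *For every such $f$, define $\Phi_T$ by (1) with $v(\Delta)=\Delta^d$. Then*

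$$c\,\Phi_T-\sqrt T\le\mathbb R^*_T(\mathcal L(f))\le C\lambda^6\,\Phi_T,$$

*where $c,C>0$ depend only on $k$ and $d$.*

*Proof.* For the upper bound, build the tree by halving the coordinates in turn. Every member of $\mathcal L(f)$ has the modulus $\min\{1,2^{(k-j)/d}\}$, whose function $v$ is at least $2^{-k-1}\Delta^d$. Apply Theorem 3.2 with $\eta=1/d$, and compare terms as in Corollary 3.4.

For the lower bound, first note that $F(\delta)\ge\delta^d$ for $\delta\le1$, by considering a ball around a maximiser of $f$. We may assume that $\Phi_T/\sqrt T$ exceeds a large constant depending on $k$. Choose $\epsilon$, $\Delta$ and $M=\max\{F(\epsilon),\Delta^d\}$ as in (7).

Let $U(\delta)=[0,F(\delta)^{1/k}]^k$. The cube $U(\Delta)$ contains $N\ge2^{-k}F(\Delta)/M$ grid cubes $K_i=z_i+[0,M^{1/k}]^k$. By (7) and our assumption, $N\ge2^{-k-2}\Phi_T\Delta$ and $N\ge3^{k+5}$. For $i=1,\dots,N$, define

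$$\psi_0(x)=\inf_{\epsilon\le\delta\le1}\max\{\delta,\ \ell(x,U(\delta))\},$$

$$\psi_i(x)=\min\Big\{\psi_0(x),\ \inf_{0<\delta\le\epsilon}\max\{\delta,\ \ell(x,z_i+U(\delta))\}\Big\}.$$

Instance $i\in\{0,\dots,N\}$ has mean function $\mu^*-\psi_i$, which is 1-Lipschitz. Since $F(\mu^*-1/4)=1>F(\epsilon)$, we have $\psi_0\le\mu^*-1/4$. So all means lie in $[1/4,3/4]$.

*Instances $1,\dots,N$ belong to $\mathcal L(f)$.* We have $\psi_i(z_i)=0$. The set $\{\psi_i\le\delta\}$ contains $U(\delta)$ if $\delta\ge\epsilon$, and contains $z_i+U(\delta)$ otherwise. So its volume is at least $F(\delta)$.

Conversely, a point with $\psi_i<\delta$ is within distance $\delta$ of $U(\delta)$ or of $z_i+U(\delta)$. Each of these neighbourhoods lies in a cube of side $F(\delta)^{1/k}+2\delta^{d/k}\le3F(\delta)^{1/k}$. As $F$ is right-continuous, the profile is at most $2\cdot3^kF$.

*They are hard to tell apart.* Let $W_i=\{\psi_i<\psi_0\}$. For $x\in W_i$,

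$$\ell(x,K_i)\le\psi_i(x)<\psi_0(x)\le\max\{\Delta,\ell(x,K_i)\}.$$

Hence $\psi_0(x)\le\Delta$ and $\ell(x,K_i)<\Delta\le M^{1/d}$. So $x$ is less than one grid step from $K_i$, and each point lies in at most $3^k$ of the sets $W_i$.

Put $L=\min\{T\epsilon,\,3^{-k-5}N/\Delta\}$. Let $\tau$ be the first time at which $\sum_{t\le\tau}\psi_0(a_t)\ge L$. Since $\psi_0\ge\epsilon$, we have $\tau\le T$. Let $Z\in[L,L+1]$ be the value of this sum, and let $Y_i$ be the part of it contributed by pulls in $W_i$. Then $\sum_iY_i\le3^kZ$, so at most $2\cdot3^k$ of the events $E_i=\{Y_i>Z/2\}$ can occur together.

For instances $0$ and $i$, the right-hand side of (3) is at most $6\Delta\,\mathbb E_0Y_i$. By the inequalities of Pinsker and Jensen,

$$\frac1N\sum_{i=1}^N\Pr\nolimits_i(E_i)\le\frac{2\cdot3^k}{N}+\sqrt{\frac{3^{k+1}\Delta(L+1)}{N}}\le\frac2{243}+\sqrt{\frac2{81}}<\frac12.$$

Outside $E_i$, the regret on instance $i$ is at least $Z-Y_i\ge L/2$. So some instance has expected regret at least $L/4$. Finally, $T\epsilon=\Phi_T/2$ and $N/\Delta\ge2^{-k-2}\Phi_T$, so $L\ge c\,\Phi_T$. □

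## 4 CONSEQUENCES AND COMPARISONS

### 4.1 Comparison with worst-case trade-offs

We always have $H^\eta_\rho(\epsilon)\le1/(\rho\epsilon)$. If $2^{-j/d}$ is a modulus, we also have $H^\eta_\rho(\epsilon)\le2\epsilon^{-(d+1)}$. So a single run of SIFT with $\eta=1$ achieves

$$\mathbb R_T(\rho)=O\Big(\lambda^6B+T\min\Big\{\frac1{\rho B},\ B^{-1/(d+1)}\Big\}\Big)$$

for all $\rho$ and all such $d$. The first term of the minimum holds even when the tree is useless. Up to logarithms, the two terms are the trade-offs of Zhu and Nowak (2020) and of Hadiji (2019). Both result from replacing the numerator in (1) by $1$.

### 4.2 Comparison with ZOOMING and with Wang et al. (2008)

We now impose the standard assumptions of both theories. Define

$$\gamma=\max\Big\{1,\ \frac{\nu(d+1-\nu)}{d}\Big\}.$$

**Proposition 4.1** (Case Study)**.** *Let $F(\epsilon)=\Theta(\epsilon^\nu)$ with $1<\nu<d$. In the setting of Theorem 3.3 with $\omega_j=2^{-j/d}$, and in the setting of Theorem 3.5, the minimax regret is $\tilde\Theta(T^{\gamma/(1+\gamma)})$.*

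*Proof.* For any $0<\nu\le d$, the term of $H(\epsilon)$ at $\Delta$ has order $\Delta^{\nu-1}/\max\{\epsilon^\nu,\Delta^d\}$. This expression is monotone on $[\epsilon,\epsilon^{\nu/d}]$ and decreasing beyond that interval. Evaluating it at the two endpoints gives

$$H(\epsilon)=\Theta(\epsilon^{-\gamma}).\tag{9}$$

Hence $\Phi_T=\Theta(T^{\gamma/(1+\gamma)})$. For $1<\nu<d$ we have $\gamma=1+(\nu-1)(d-\nu)/d>1$, so the additive $\sqrt T$ is negligible. □

The function $3/4-x^{1/\nu}/2$ on the unit interval is an example for both settings.

The bound for ZOOMING has $d+1-\nu$ in place of $\gamma$, and the bound of Wang et al. has $\nu$. The optimal value is *their product divided by $d$*. It is strictly smaller than each of them for all $1<\nu<d$.

Table 1: Exponent of $T$ in the regret bound.

| $d$ | $\nu$ | ZOOMING | Wang et al. (2008) | Optimal |
|---|---|---|---|---|
| 2 | 3/2 | 0.600 | 0.600 | 9/17 ≈ **0.529** |
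| 3 | 2 | 0.667 | 0.667 | 4/7 ≈ **0.571** |
| 4 | 2 | 0.750 | 0.667 | 3/5 = **0.600** |
| 7 | 4 | 0.800 | 0.800 | 16/23 ≈ **0.696** |

On a fixed instance, this exponent can be reached without knowing $\nu$ or $\mu^*$. Following Carpentier and Valko (2015), we first estimate $\nu$.

**Proposition 4.2.** *There is an algorithm that takes only $T$ and $d$ as inputs and has the following property. On every fixed instance with a modulus $\omega_j=O(2^{-j/d})$ and with $F(\epsilon)=\Theta(\epsilon^\nu)$ for some $0<\nu\le d$, it achieves $\mathbb R^*_T\le T^{\gamma/(1+\gamma)+o(1)}$ as $T\to\infty$.*

*Proof.* Draw $\lambda^4$ arms from $P$, and pull each $\lceil T^{1/3}\rceil$ times. This takes $o(\sqrt T)$ pulls. Let $\hat\delta$ be the difference between the empirical means of ranks $\lambda^2$ and $\lambda^3$. Set $\hat\nu=\ln\lambda/\ln(1/\hat\delta)$, or $\hat\nu=1$ if $\hat\delta\in\{0,1\}$.

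With probability $1-O(1/T)$, two things hold. By Hoeffding's inequality, all the empirical means are accurate to within $T^{-1/7}$. By Chernoff's bound, the true gaps of ranks $\lambda^2$ and $\lambda^3$ are $\Theta(\lambda^{-2/\nu})$ and $\Theta(\lambda^{-1/\nu})$. On this event, $\hat\delta=\Theta(\lambda^{-1/\nu})$, and so $\hat\nu=\nu+O(1/\ln\lambda)$.

Compute $\hat\gamma$ from $\hat\nu$, and run SIFT with $\eta=1$ and $B=T^{\hat\gamma/(1+\hat\gamma)}=T^{\gamma/(1+\gamma)+o(1)}$. By the computation behind (9), the condition of Theorem 3.1 holds for some $\epsilon=O(B^{-1/\gamma})$. This gives the result. □

### 4.3 Inaccurate side information

Suppose that the geometry predicts the means only up to an error $\xi$. Treating the error as a bias would add $\xi T$ to the regret. The true cost is smaller.

**Proposition 4.3.** *In the setting of Theorem 3.3, let $F(\epsilon)=\Theta(\epsilon^\nu)$ with $1<\nu<d$, and let $\omega_j=\max\{2^{-j/d},\xi\}$. Then, uniformly in $\xi\in[0,1]$, the minimax regret is*

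$$\tilde\Theta\Big(T^{\gamma/(1+\gamma)}+\xi^{(\nu-1)/(\nu+1)}\,T^{\nu/(1+\nu)}\Big).$$

*Proof.* The function $v$ is unchanged on $[\xi,1]$ and vanishes below $\xi$. If $\epsilon<\xi$, the scales in $[\epsilon,\xi)$ contribute $\Theta(\xi^{\nu-1}\epsilon^{-\nu})$ to $H(\epsilon)$. If $\epsilon\ge\xi$, this quantity is at most $1/\epsilon$. So, by (9), in both cases

$$H(\epsilon)=\Theta(\epsilon^{-\gamma}+\xi^{\nu-1}\epsilon^{-\nu}).$$

Optimise over $\epsilon$, and apply Theorem 3.3 and Corollary 3.4 with $u=F$ and $\eta=1$. □

At $\xi=1$ we recover the rate of Wang et al. (2008). For $d=3$ and $\nu=2$, an error as large as $\xi=T^{-2/7}$ leaves the regret at $\tilde\Theta(T^{4/7})$, although $\xi T=T^{5/7}$.

SIFT also tolerates arbitrarily large errors on a small set. Suppose that the mean function agrees with a function of modulus $\omega$ outside a set $E$ of mass at most $F_\rho(\epsilon)/4$. Let $E'$ be the union of the cells that have more than half their mass in $E$. The maximal such cells are disjoint, so $P(E\cup E')\le2P(E)$. The set $G=\{a:\mu_a\ge\mu_\rho-\epsilon\}\setminus(E\cup E')$ then shows that $\omega$ is a weak modulus at level $\mu_\rho-\epsilon$, and Theorem 3.1 applies unchanged.

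## 5 CONCLUSION

Random sampling and side information are useful at different scales of the same problem, and formula (1) accounts for both. For Bernoulli arms with means in $[1/4,3/4]$, and under a doubling condition, it gives the minimax regret for a prescribed distribution of means and a prescribed modulus, up to logarithms and an additive $\sqrt T$. One algorithm attains it without being told either, and keeps a structure-free quantile-regret guarantee when the side information is useless.

Several questions remain open. We have not optimised the constants or the logarithms, and we have not tested SIFT empirically. Our bounds do not resolve regret below $\sqrt T$, and they can differ when neither $F$ nor $v$ is doubling. For continuous functions on a cube, we do not determine the regret when $D$ is known exactly.
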